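\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bmmpp}{\mathit{BMMPP}}
\newcommand{\mmpp}{\mathit{MMPP}}
\newcommand{\map}{\mathit{MAP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sw}{\mathsf{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}
\title{Moments characterization of the $m$-state Batch Markov modulated
Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-state Batch Markov modulated Poisson process with maximum batch size
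$K$ and distinct event rates is characterized by $2(K+1)$ moments. Yera, Lillo
and Ram\'irez-Cobo, who proved this, left open the case of $m\geq 3$ states.
We construct, for all $m$ and $K$, a single list of $m(m+K-1)$ polynomial
moments that characterizes every process with distinct event rates. This is
the number of parameters, it cannot be lowered, and no rank or genericity
condition is imposed. If the states are only required to differ in the rate of
some batch size, then $2mK+2$ additional moments suffice, and for even $K$ some
are necessary. The exact minimum for this larger class is $3K+1$ when $m=2$ and
$K$ is a power of two, and $m^2+2m-1$ when $K=2$ and $m$ is a power of two.
Finally, every process with distinct event rates is recovered in closed form
from $m(m+K-1)$ suitably selected monomial moments of $2m-2$ consecutive
events, while $2m-3$ events are not enough.
\end{abstract}

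\begin{keyword}
Markov modulated Poisson process \sep Batch Markovian arrival process \sep
Identifiability \sep Moments matching method \sep Central polynomials
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper asks how many moments of the inter-event times and batch sizes are
needed to recover a Batch Markov modulated Poisson process ($\bmmpp$). In such
a process, a hidden Markov chain controls both the rate at which events occur
and the distribution of their sizes. The model belongs to the family of Batch
Markovian arrival processes \citep{Neuts,Lucantoni}, and it is used to describe
dependent group arrivals in queueing, teletraffic and reliability. We write
$\bmmpp_m(K)$ for the process with $m$ states and batches of size at most $K$.
Its number of parameters is
\[
N=m(m+K-1).
\]

Unlike a general Markovian arrival process ($\map$), a Markov modulated Poisson
process ($\mmpp$) with distinct rates is identifiable: its law determines its
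parameters up to the labels of the states \citep{Ryden}. For the batch case,
see \citet{YeraB}. A moments matching method needs more than this, namely a
short list of expectations that already determines the parameters. Building on
the canonical form of \citet{Bodrog}, \citet[Theorems 1 and 2]{YeraA} found
such a list for $m=2$. It has $N=2(K+1)$ members, and it works for every
process whose two states have different event rates (a hypothesis that is
implicit in their proof, see Remark~\ref{rem:ties}). They left the case
$m\geq3$ as an open question.

We answer this question and examine the limits of the answer. Throughout, a
moment is the expectation of a polynomial in finitely many inter-event times
and batch sizes. The main result, Theorem~\ref{thm:main}, gives for all $m$ and
$K$ one list of exactly $N$ moments that characterizes \emph{every}
$\bmmpp_m(K)$ with distinct event rates. Theorem~\ref{thm:ties} also covers
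states that share their event rate and differ only in their batch distribution.
For this larger class $N+2mK+2$ moments suffice, $N$ moments never do if $K$ is
even, and the exact minimum is found in two infinite families of cases. For the
$\bmmpp_2(2)$, for example, it is seven. Theorems~\ref{thm:low}
and~\ref{thm:window} deal with monomial moments of low order, and show that the
number of consecutive events needed is exactly $2m-2$.

The closest earlier result for arbitrary order is due to \citet{Telek}. They
show that the law of a $\map$ of order $m$ is determined by $m^2$ moments of
two consecutive inter-event times, provided that the process is
\emph{non-redundant}, that is, its inter-event time distribution has no
matrix-exponential representation of lower order. Moments of the same kind are
used for marked processes by \citet{BKK}, and for transient processes, again
under a rank condition, by \citet{Hautphenne}; see also \citet{BT} on minimal
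representations. Non-redundancy follows from distinct rates when $m=2$, but not
when $m\geq 3$. In fact, Theorem~\ref{thm:window} shows that for $m\geq3$ no
collection of moments of two consecutive events, however large, characterizes
all processes with distinct rates. General position arguments, as in
\citet{Sontag}, avoid exceptional sets, but they use $2N+1$ measurements. Our
way of removing the exceptional set while keeping the count at $N$ relies on
the central polynomials of matrix algebras, discovered by \citet{Formanek} and
\citet{Razmyslov}. We are not aware of an earlier use of them in this context.

Section~\ref{sec:desc} describes the process and expresses its moments as
matrix products. Section~\ref{sec:char} contains the characterization: the
algebraic tool is developed in Section~\ref{sec:central}, distinct event rates
are treated in Section~\ref{sec:distinct}, and ties in Section~\ref{sec:ties}.
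Section~\ref{sec:inf} is devoted to moments of low order, and
Section~\ref{sec:concl} lists the questions that remain open.

\section{Description of the stationary $\bmmpp_m(K)$}\label{sec:desc}

Fix $m\geq2$ and $K\geq1$. A $\bmmpp_m(K)$ is represented by $m\times m$ rate
matrices $\cB=\{D_0,D_1,\dots,D_K\}$, where $D_1,\dots,D_K$ are diagonal and
non-negative,
\[
D=D_1+\dots+D_K\neq0,
\]
and $Q=D_0+D=(q_{ij})$ is an irreducible generator. While the Markov chain with
generator $Q$ is in state $i$, events of size $k$ occur at rate $D_k(i,i)$. We
call $d_i=(D_1(i,i),\dots,D_K(i,i))$ the \emph{rate vector} of state $i$, and
$\lambda_i=D(i,i)$ its \emph{event rate}. The $N$ parameters are the
off-diagonal entries of $Q$ and the entries of the $d_i$; some of them may be
zero. We denote by $\pi>0$ the stationary row vector of $Q$, by $e$ the column
of ones, and by $E_{ij}$ the matrix units. Two classes of processes will be
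considered:
\[
\cR=\{\cB:\lambda_1,\dots,\lambda_m\text{ are distinct}\}\ \subseteq\
\cS=\{\cB:d_1,\dots,d_m\text{ are distinct}\}.
\]

\subsection{Moments of the inter-event times and batch sizes}

Let $T_n$ be the $n$-th inter-event time and $B_n$ the size of the event that
ends it. In the stationary version, the state at an event has distribution
$\phi=\pi D/(\pi De)$, and $(T_1,B_1,\dots,T_n,B_n)$ has density
\begin{equation}\label{eq:density}
\phi\,\exp(D_0t_1)D_{k_1}\cdots \exp(D_0t_n)D_{k_n}\,e .
\end{equation}
A \emph{moment} is a function $\cB\mapsto\E f(T_1,B_1,\dots,T_n,B_n)$, where
$f$ is a polynomial that does not depend on $\cB$. A list of moments
\emph{characterizes} $\cB$ if every $\bmmpp_m(K)$ with the same values of these
moments is a relabelling of $\cB$. The competing process is not assumed to lie
in $\cR$ or in $\cS$.

Put
\[
M=(-D_0)^{-1},\qquad P_k=MD_k,\qquad P=MD .
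\]
All entries of $M$ are positive, by irreducibility. From $Qe=0$ and $\pi Q=0$
we get
\begin{equation}\label{eq:basic}
Pe=e,\qquad \phi P=\phi,\qquad \phi M=\mu_1\pi,\qquad
\text{where }\mu_1=\E T_1=(\pi De)^{-1}.
\end{equation}
The stochastic matrix $P$ has a positive column, so its eigenvalue $1$ is
algebraically simple. Integrating \eqref{eq:density} gives
\begin{equation}\label{eq:words}
\E\prod_{j=1}^n\frac{T_j^{r_j}}{r_j!}\,1\{B_j=k_j\}
=\phi\,M^{r_1}P_{k_1}\cdots M^{r_n}P_{k_n}\,e .
\end{equation}
Dropping an indicator replaces $P_{k_j}$ by $P$, and each indicator agrees with
a polynomial on $\{1,\dots,K\}$. A \emph{word} is a finite product of given
matrices, called letters; the empty word is $I$. Since $Pe=e$, it follows from
\eqref{eq:words} that
\begin{equation}\label{eq:bracket}
\langle w\rangle=\phi\,w\,e\quad\text{is a moment for every word $w$ in }
M,P,P_1,\dots,P_K .
\end{equation}
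Formula \eqref{eq:words} also shows that moments are continuous in the
parameters and invariant under relabelling.

\begin{remark}
The restriction to $\cS$ cannot be dropped. Suppose that $d_1=d_2$ and that
$q_{ij}>0$ for all $i\neq j$. The matrix $S=I+\varepsilon(E_{12}-E_{11})$ fixes
$e$ and commutes with $D_1,\dots,D_K$. For small $\varepsilon$, the matrix
$SQS^{-1}$ is an irreducible generator, and substituting it for $Q$ leaves
\eqref{eq:density} unchanged. Its stationary vector $\pi S^{-1}$ varies with
$\varepsilon$, so infinitely many processes have the same law.
\end{remark}

\begin{lemma}\label{lem:span}
If $\cB\in\cR$, the words of length less than $m^2$ in $M,P$ span the space of
all $m\times m$ matrices. If $\cB\in\cS$, the same holds for the words in
$M,P_1,\dots,P_K$.
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem, the algebra spanned by all the words contains
$D_0=-M^{-1}$. Hence it contains $D$ in the first case and $D_1,\dots,D_K$ in
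the second. By polynomial interpolation it contains every $E_{ii}$, and so also
$E_{ii}D_0E_{jj}=q_{ij}E_{ij}$ for $i\neq j$. Since $Q$ is irreducible,
products of these matrices give nonzero multiples of all the $E_{ij}$. Finally,
the spans of the words of length at most $0,1,2,\dots$ increase strictly until
they fill the algebra, whose dimension is $m^2$.
\end{proof}

\section{Moments characterization}\label{sec:char}

The parameters are easy to recover from quantities such as $\pi D^je$ and
$\pi D^iQD^je$. These involve $M^{-1}$, whereas \eqref{eq:bracket} provides
only non-negative powers of $M$. Clearing the denominators produces traces and
determinants, which \eqref{eq:bracket} does not provide either. We shall
construct a positive moment $\omega$ whose product with each of these
quantities, taken in a suitable time unit, is again a moment. The value of
$\omega$ itself will determine the time unit, so that no moment is wasted.

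\subsection{Central polynomials and the normalized process}\label{sec:central}

Consider words whose letters are $m\times m$ matrix variables. A \emph{plain
polynomial} is a rational linear combination of words. A \emph{trace
polynomial} is a rational linear combination of expressions
$\tr(w_1)\cdots\tr(w_r)\,w_0$, with $w_0,\dots,w_r$ words, and it is
\emph{scalar} if the factors $w_0$ are absent. By Newton's identities and the
Cayley--Hamilton theorem, $\det X$ and the adjugate $\adj X$ are trace
polynomials in $X$, of degrees $m$ and $m-1$.

Let $\ell=m^2$. For a tuple of matrices
$\xi=(x_1,\dots,x_\ell,y_1,\dots,y_\ell)$ define
\[
\Delta(\xi)=\sum_{\sigma}\sgn(\sigma)\,
\tr\big(x_{\sigma(1)}y_1x_{\sigma(2)}y_2\cdots x_{\sigma(\ell)}y_\ell\big),
\]
where $\sigma$ runs over the permutations of $\{1,\dots,\ell\}$. This function
is multilinear, and it is alternating in $x_1,\dots,x_\ell$. The next lemma is
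a classical piece of the theory of polynomial identities, going back to
\citet{Razmyslov}; see \citet{AGPR}. We include the proof because it makes our
moments explicit.

\begin{lemma}\label{lem:central}
The function $\Delta$ is not identically zero. If the entries of $\xi$ are
words and $h$ is a scalar trace polynomial, then there is a plain polynomial
$p$ such that $\Delta(\xi)\,h\,I=p$ for all values of the letters.
\end{lemma}

\begin{proof}
List the matrix units as $x_i=E_{a_ib_i}$, $i=1,\dots,\ell$, and take
$y_i=E_{b_ia_{i+1}}$, with indices modulo $\ell$. Then $y_{i-1}x_jy_i=0$ unless
$j=i$. Only the identity permutation contributes, and $\Delta=1$.

Now let $\xi$ be arbitrary. In each term of $\Delta$, rotate the product under
the trace until $x_i$ comes first. This gives $\Delta=\tr(x_ig_i)$, where $g_i$
is a plain polynomial in the entries of $\xi$ other than $x_i$. By alternation,
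$\tr(x_jg_i)=0$ for $j\neq i$. Thus, if $\Delta\neq0$, then $(x_i)$ and
$(g_i/\Delta)$ are dual bases for the form $\tr(XY)$. The sum of the products
of the members of a basis with their duals does not depend on the basis, and
for the matrix units it equals $\sum_{a,b}E_{ab}E_{ba}=mI$. Therefore
\begin{equation}\label{eq:central}
\Delta(\xi)\,I=\frac1m\sum_{i=1}^{\ell}x_i\,g_i(\xi).
\end{equation}
This holds on the dense set where $\Delta\neq0$, and hence everywhere.

The linear map $X\mapsto zX$ on the space of matrices has trace $m\tr z$, and
$\Delta$ is an alternating form of top degree on this space. Consequently
\begin{equation}\label{eq:absorb}
\tr(z)\,\Delta(\xi)=\frac1m\sum_{i=1}^{\ell}
\Delta(x_1,\dots,zx_i,\dots,x_\ell,y_1,\dots,y_\ell).
\end{equation}
Repeated use of \eqref{eq:absorb} writes $\Delta(\xi)h$ as a rational linear
combination of values of $\Delta$ at tuples of words. Applying
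\eqref{eq:central} to each of them gives $p$.
\end{proof}

We return to the process. Let $\mathcal A=\{M,P\}$ when working with $\cR$, and
$\mathcal A=\{M,P_1,\dots,P_K\}$ when working with $\cS$. Let $\xi$ run over
the $2\ell$-tuples of words of length less than $m^2$ in $\mathcal A$, and let
$|\xi|<2m^4$ be the total number of letters $M$ in $\xi$. Define the scalar
trace polynomials
\begin{gather}
c=\sum_\xi\Delta(\xi)^2\,(\tr M)^{4m^4-2|\xi|},\qquad
a=\tr\adj(I-P),\qquad b=\tr\big(\adj(I-P)M\big),\nonumber\\
s=ab\det M,\qquad \omega=c\,s^{2m}.\label{eq:omega}
\end{gather}

The \emph{normalized process} $\hat\cB$ has rate matrices $\hat D_k=\mu_1D_k$,
$k=0,\dots,K$, and we mark its quantities with a hat. It has the same $\pi$ and
the same $P_k$ as $\cB$, while $\hat M=M/\mu_1$ and $\pi\hat De=1$. By an
\emph{invariant} we mean a scalar trace polynomial of degree at most $2m$ in
the matrices $e\pi,\hat D_0,\dots,\hat D_K$. For instance,
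$\pi we=\tr(w\,e\pi)$ is an invariant whenever $w$ is a word of length at most
$2m-1$ in $\hat Q,\hat D,\hat D_1,\dots,\hat D_K$.

\begin{lemma}\label{lem:transfer}
Let $\mathcal C$ be either $\cR$ or $\cS$, and let $\omega$ be the
corresponding function \eqref{eq:omega}.
\begin{enumerate}
\item[(i)] For every invariant $h$, including $h=1$, the function $\omega h$ is
a moment. It involves at most $4m^4$ consecutive events.
\item[(ii)] Let $\cB\in\mathcal C$. If the values of the invariants
$h_1,\dots,h_r$ determine $\hat\cB$ up to relabelling among all normalized
processes, then the $r+1$ moments $\omega,\omega h_1,\dots,\omega h_r$
characterize $\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider any $\bmmpp_m(K)$. Since $1$ is a simple eigenvalue of $P$, we
have $\adj(I-P)=a\,e\phi$ with $a\neq0$. By \eqref{eq:basic}, $b=a\mu_1$ and
$\adj(I-P)M=b\,e\pi$. In particular $s\neq0$, and
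\begin{equation}\label{eq:clear}
\begin{gathered}
s\,e\pi=a\det(M)\adj(I-P)M,\\
s\hat D_0=-b^2\adj M,\qquad s\hat D_k=b^2\adj(M)P_k\quad(k\geq1).
\end{gathered}
\end{equation}
Hence $s^{2m}h$ is a scalar trace polynomial in $M,P,P_1,\dots,P_K$. Every term
of $c$ contains a factor $\Delta(\xi)$, so Lemma~\ref{lem:central} yields a
plain polynomial $p$, independent of the process, with $\omega hI=p$. Since
$\phi e=1$, we obtain $\omega h=\phi\,p\,e$, which is a moment by
\eqref{eq:bracket}.

To bound the number of events, count the letters other than $M$. A term of $c$
has at most $4m^2(m^2-1)$ of them. By \eqref{eq:clear}, a term of $s^{2m}h$ has
at most $2m(2m-1)$. Identities \eqref{eq:central} and \eqref{eq:absorb}
preserve the count, so each word of $p$ has at most $4m^4-2m$ such letters. By
\eqref{eq:words}, it involves at most one event more than this.

(ii) Lemma~\ref{lem:span}, the multilinearity of $\Delta$ and the first
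assertion of Lemma~\ref{lem:central} show that some $\Delta(\xi)$ in the sum
defining $c$ is nonzero at $\cB$. As $\tr M>0$ and $s\neq0$, we get
$\omega(\cB)>0$.

Let $\cB'$ have the same $r+1$ moments as $\cB$. Dividing by $\omega$, we see
that it has the same values of $h_1,\dots,h_r$. So $\hat\cB'$ is a relabelling
of $\hat\cB$, and in particular $\omega(\hat\cB')=\omega(\hat\cB)$. Now
$\omega$ is homogeneous in $M$ of degree $\kappa=4m^4+2m(m+1)$, and therefore
\[
\mu_1^{\kappa}\,\omega(\hat\cB)=\omega(\cB)=\omega(\cB')
=(\mu_1')^{\kappa}\,\omega(\hat\cB').
\]
It follows that $\mu_1'=\mu_1$, so $\cB'$ is a relabelling of $\cB$.
\end{proof}

\subsection{Moments characterization for distinct event rates}
\label{sec:distinct}

\begin{theorem}\label{thm:main}
Let $m\geq2$ and $K\geq1$, and let $\omega$ be given by \eqref{eq:omega} with
$\mathcal A=\{M,P\}$. The $N=m(m+K-1)$ functions
\begin{align}
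&\omega\;\pi\hat D^{j}e, && 1\leq j\leq 2m-1,\label{eq:L1}\\
&\omega\;\pi\hat D^{i}\hat Q\hat D^{j}e, && 1\leq i,j\leq m-1,\label{eq:L2}\\
&\omega\;\pi\hat D^{j}\hat D_k\,e, && 0\leq j\leq m-1,\quad 1\leq k\leq K-1,
\label{eq:L3}
\end{align}
are moments, and they characterize every $\bmmpp_m(K)$ with distinct event
rates. The $m^2$ moments \eqref{eq:L1} and \eqref{eq:L2} involve only the
inter-event times. No list of fewer than $N$ moments characterizes all the
processes in a non-empty open set of parameters.
\end{theorem}

\begin{proof}
There are $(2m-1)+(m-1)^2+m(K-1)=N$ functions, and they are moments by
Lemma~\ref{lem:transfer}(i). For \eqref{eq:L1} and \eqref{eq:L2}, the proof of
that lemma uses only the letters $M$ and $P$, because
$s\hat D=b^2\adj(M)P$; so no batch size appears. The first function in
\eqref{eq:L1} is $\omega$ itself. By Lemma~\ref{lem:transfer}(ii), it suffices
to show that the other $N-1$ invariants determine $\hat\cB$ when $\cB\in\cR$.

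The numbers $\pi\hat D^je=\sum_i\pi_i\hat\lambda_i^j$, $0\leq j\leq 2m-1$, are
the power moments of the measure $\sum_i\pi_i\delta_{\hat\lambda_i}$. If two
processes share them, the difference of their measures is supported on at most
$2m$ points and annihilates all polynomials of degree less than $2m$. Hence it
is zero. The measure of $\hat\cB$ has exactly $m$ atoms, so after relabelling
the two processes have the same $\pi$ and the same $\hat D$.

The Vandermonde matrix $V=(\hat\lambda_i^j)$, with $1\leq i\leq m$ and
$0\leq j\leq m-1$, is now known and invertible. The entries of
$V^{\top}\diag(\pi)\hat QV$ are the numbers $\pi\hat D^i\hat Q\hat D^je$. They
vanish if $i=0$ or $j=0$, and the others appear in \eqref{eq:L2}. This
determines $\hat Q$. Likewise, \eqref{eq:L3} gives the vector
$V^{\top}\diag(\pi)\hat D_ke$, and hence $\hat D_k$, for $1\leq k\leq K-1$.
The matrices $\hat D_K$ and $\hat D_0$ follow by subtraction.

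For the last assertion, shrink the open set so that the event rates are
distinct and in a fixed order. A list that characterizes its processes is then
a continuous injective map on an open subset of $\R^N$. By invariance of
domain, it has at least $N$ components.
\end{proof}

\subsection{The case of tied event rates}\label{sec:ties}

\begin{remark}\label{rem:ties}
The list of \citet{YeraA} is equivalent to
\begin{equation}\label{eq:yera}
\E T_1,\ \ \E T_1^2,\ \ \E T_1^3,\ \ \E[T_1T_2],\ \ \mathbb P(B_1=k),\ \
\E[T_11\{B_1=k\}]\quad(k<K),
\end{equation}
and their inversion formulas divide by $\lambda_1-\lambda_2$. If
$\lambda_1=\lambda_2$, then the $T_n$ are independent and exponential, and
$T_1$ is independent of $B_1$. In that case \eqref{eq:yera} reveals only the
common rate and the law of $B_1$. The next theorem shows that, for even $K$, no
other list of the same length covers these processes as well.
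\end{remark}

Let $N^*(m,K)$ be the least length of a list of moments that characterizes
every process in $\cS$. Let $\alpha(m)$ be the number of ones in the binary
expansion of $m$, so that $m-\alpha(m)\geq1$.

\begin{theorem}\label{thm:ties}
For all $m\geq2$ and $K\geq1$, the following hold.
\begin{enumerate}
\item[(i)] $N\leq N^*(m,K)\leq N+2mK+2$.
\item[(ii)] If $K$ is even, then $N^*(m,K)\geq N+m-\alpha(m)$.
\item[(iii)] $N^*(2,K)\leq 3K+1$, with equality if $K$ is a power of two.
\item[(iv)] $N^*(m,2)\leq m^2+2m-1$, with equality if $m$ is a power of two.
\end{enumerate}
\end{theorem}

The lower bounds are topological. Let $\Theta\subset\R^N$ be the open set of
positive parameter vectors whose rate vectors are distinct. The symmetric group
$\mathfrak S_m$ acts on $\R^N$ by relabelling. The action is orthogonal, and it
is free on $\Theta$. Let $\tau$ be the vector bundle
$(\Theta\times\R^N)/\mathfrak S_m$ over $\Theta/\mathfrak S_m$. We write $\sw$
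for the total Stiefel--Whitney class and $\bar\sw=\sw^{-1}$ for its dual, with
cohomology taken modulo $2$. The following lemma is a form of the classical
obstruction to immersions \citep{Wu}.

\begin{lemma}\label{lem:wu}
If $\bar\sw_r(\tau)\neq0$, then $N^*(m,K)\geq N+r$.
\end{lemma}

\begin{proof}
Let $F:\Theta\to\R^n$ be given by $n$ moments that characterize every process
in $\cS$. Let $3\varepsilon(\theta)$ be the distance from $\theta$ to the union
of $\R^N\setminus\Theta$ and $\{\sigma\theta:\sigma\neq\mathrm{id}\}$. The
function $\varepsilon$ is positive, continuous and invariant under relabelling.
For a unit vector $v$, the points $\theta\pm\varepsilon v$ lie in $\Theta$.
They are not relabellings of each other, because
$\sigma(\theta+\varepsilon v)=\theta-\varepsilon v$ would give
$\|\sigma\theta-\theta\|\leq2\varepsilon$, hence $\sigma=\mathrm{id}$ and
$v=0$. Thus $F(\theta+\varepsilon v)-F(\theta-\varepsilon v)$ defines a
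continuous map from the sphere bundle of $\tau$ to $\R^n\setminus\{0\}$ that is
odd in $v$.

This map induces one from the projective bundle of $\tau$ to
$\R\mathrm P^{n-1}$, under which the tautological line bundle pulls back to the
tautological line bundle. The first Stiefel--Whitney class $u$ of the latter
therefore satisfies $u^n=0$. By the projective bundle theorem, the cohomology
of the projective bundle is free over that of the base, with basis
$1,u,\dots,u^{N-1}$ and relation $\sum_{i=0}^N\sw_i(\tau)u^{N-i}=0$. Let
$\gamma_j$ be the coefficient of $u^{N-1}$ in $u^{N-1+j}$. Then $\gamma_0=1$,
and the relation gives $\sum_{i=0}^{j}\sw_i(\tau)\gamma_{j-i}=0$ for $j\geq1$.
So $\gamma_r=\bar\sw_r(\tau)\neq0$. Hence $u^{N-1+r}\neq0$, and $n\geq N+r$.
\end{proof}

We also use a theorem of \citet{CohenHandel}. Over the space of unordered
$m$-tuples of distinct points of the plane, let $\zeta$ be the vector bundle
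associated with the permutation representation $\R^m$. Then
\begin{equation}\label{eq:CH}
\bar\sw_{m-\alpha(m)}(\zeta)\neq0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
By Lemma~\ref{lem:transfer}, an upper bound $r+1$ follows once we find $r$
invariants that determine $\hat\cB$ for every $\cB\in\cS$.

\emph{Proof of (i).} The lower bound is contained in Theorem~\ref{thm:main}.
For the upper bound we use the standard fact that, if
$\mathcal Z\subset\R^q\setminus\{0\}$ is semialgebraic of dimension less than
$r$, then some rational $r\times q$ matrix $A$ has no null vector in
$\mathcal Z$. Indeed, the pairs $(A,z)$ with $z\in\mathcal Z$ and $Az=0$ form a
semialgebraic set of dimension less than $r+r(q-1)=rq$, so the matrices that
fail form a nowhere dense set.

For a multi-index $\beta$, put
$\hat D^\beta=\hat D_1^{\beta_1}\cdots\hat D_K^{\beta_K}$. Consider the vector
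of invariants $\Sigma=(\tr\hat D^\beta)_{|\beta|\leq m}$, which is a polynomial
function of $(\hat d_1,\dots,\hat d_m)\in\R^{mK}$. By Newton's identities it
determines the polynomial $\prod_i(t-\hat d_i\cdot x)$ in the variables $t$ and
$x\in\R^K$. By unique factorization, it determines the rate vectors up to
order. The nonzero differences of two values of $\Sigma$ form a semialgebraic
set of dimension at most $2mK$. Hence $2mK+1$ fixed rational linear
combinations of its entries determine $\Sigma$. After relabelling, we may thus
assume that the distinct vectors $\hat d_1,\dots,\hat d_m$ are known.

It remains to find $Y=\diag(\pi)(I+\hat Q)$, which gives $\pi^\top=Ye$ and then
$\hat Q$. Consider
\[
\Gamma(\hat d,Y)=\Big(\sum_{i,j}\hat d_i^{\,\beta}\,Y_{ij}\,
\hat d_j^{\,\beta'}\Big)_{|\beta|,|\beta'|\leq m-1}.
\]
Its entries are the invariants $\pi\hat D^\beta(I+\hat Q)\hat D^{\beta'}e$. It
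is linear in $Y$, and it is injective in $Y$, because polynomials of degree at
most $m-1$ take arbitrary values at $m$ distinct points. The difference of two
candidates for $Y$ lies in the space
$\mathcal Y=\{Y:Ye=Y^\top e,\ e^\top Ye=0\}$, of dimension $m(m-1)$. The values
of $\Gamma$, for distinct $\hat d_i$ and for $Y$ in the unit sphere of
$\mathcal Y$, are nonzero and form a semialgebraic set of dimension at most
$mK+m(m-1)-1=N-1$. So $N$ fixed rational linear combinations of the entries of
$\Gamma$ determine $Y$. In total we have used $N+2mK+1$ invariants.

\emph{Upper bound in (iii).} Put $v_0=\pi_1-\pi_2$,
$v_k=\hat D_k(1,1)-\hat D_k(2,2)$ for $k\geq1$, and
$v(t)=\sum_{k=0}^Kv_kt^k$. For $k,l\geq1$,
\[
v_0v_k=2\pi\hat D_ke-\tr\hat D_k,\qquad
v_kv_l=2\tr(\hat D_k\hat D_l)-\tr\hat D_k\,\tr\hat D_l .
\]
Thus the coefficients of $t,\dots,t^{2K}$ in $v(t)^2$ are invariants. Together
with $\tr\hat Q$ and $\pi\hat D_ke$, $1\leq k\leq K-1$, they make $3K$
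invariants. If another process, with polynomial $\tilde v$, shares them, then
$(v-\tilde v)(v+\tilde v)$ is constant. A nonzero constant would force both
factors, and hence $v$, to be constant, contrary to $d_1\neq d_2$. So
$\tilde v=\pm v$, and after relabelling $\tilde v=v$. Now $v_0$ determines
$\pi$. The numbers $v_k$ and $\pi\hat D_ke$ determine $\hat D_k$, where for
$k=K$ we use $\pi\hat De=1$. Finally, $\hat Q=\tr(\hat Q)(I-e\pi)$.

\emph{Upper bound in (iv).} The complex diagonal matrix
$Z=\hat D+\mathrm i\hat D_1$ has distinct diagonal entries $z_1,\dots,z_m$.
Take the real and imaginary parts of $\tr Z^j$, $1\leq j\leq m$, and of
$\pi Z^je$, $1\leq j\leq m-1$, omitting $\operatorname{Re}\pi Ze=1$. These
$4m-3$ invariants determine first the $z_i$, up to order, and then $\pi$,
because the matrix $V=(z_i^j)$, $1\leq i\leq m$, $0\leq j\leq m-1$, is
invertible. The map
\begin{equation}\label{eq:herm}
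X\longmapsto V^*\big[(1+\mathrm i)X+(1-\mathrm i)X^\top\big]V
\end{equation}
is a real linear isomorphism from the real matrices onto the Hermitian
matrices, since the real and imaginary parts of the bracket add up to $2X$. It
sends $\diag(\pi)\hat Q$ to $(1+\mathrm i)G+(1-\mathrm i)G^*$, where
$G_{jl}=\pi\bar Z^j\hat QZ^le$. Row $0$ and column $0$ of this Hermitian matrix
vanish. Its remaining $(m-1)^2$ real coordinates are invariants, and they
determine $\hat Q$. In total we have used $m^2+2m-2$ invariants.

\emph{Proof of (ii), and equality in (iv).} Restrict $\tau$ to the processes
with $q_{ij}=1$ for $i\neq j$ and $D_k=I$ for $k\geq3$. Up to relabelling, they
correspond to the unordered $m$-tuples of distinct points
$z_i=D_1(i,i)+\mathrm iD_2(i,i)$ of an open quadrant, which is homeomorphic to
the plane. Splitting a matrix into its diagonal and off-diagonal parts shows
that, over this space,
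\[
\tau\oplus\zeta\cong(\zeta\otimes\zeta)\oplus\zeta^{\oplus K}.
\]
Let $V$ be the Vandermonde matrix of these points. The map $v\mapsto V^\top v$
on $\mathbb C^m$ and the map \eqref{eq:herm} are unchanged when the points and
the argument are relabelled together. They therefore trivialize
$\zeta\oplus\zeta$ and $\zeta\otimes\zeta$, respectively. For even $K$ it
follows that $\bar\sw(\tau)=\sw(\zeta)=\bar\sw(\zeta)$ on this space. Now (ii)
follows from \eqref{eq:CH}, naturality and Lemma~\ref{lem:wu}. If $K=2$ and $m$
is a power of two, the bound is $N+m-1=m^2+2m-1$.

\emph{Equality in (iii).} Restrict $\tau$ to the processes with
$q_{12}=q_{21}=1$, $d_1=(2,\dots,2)+x$ and $d_2=(2,\dots,2)-x$, where $x$ is a
unit vector in $\R^K$. The base is then $\R\mathrm P^{K-1}$, whose cohomology
is $\mathbb F_2[t]/(t^K)$. Exchanging the states swaps the $N$ parameters in
$K+1$ pairs, so $\tau$ is the sum of $K+1$ trivial and $K+1$ tautological line
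bundles. If $K$ is a power of two, then $\sw(\tau)=(1+t)^{K+1}=1+t$, and so
$\bar\sw_{K-1}(\tau)=t^{K-1}\neq0$. Lemma~\ref{lem:wu} gives
$N^*(2,K)\geq(2K+2)+(K-1)=3K+1$.
\end{proof}

\section{Inference from moments of low order}\label{sec:inf}

The polynomials in Theorem~\ref{thm:main} have high degree, and we do not
propose them for fitting data. In this section we show that $N$ monomial
moments of low order also suffice for every process in $\cR$, if the list may
be selected from a finite family. Whether a given list is suitable can be read
from the moments themselves.

\subsection{The reconstruction}

We use the Hankel matrix method for rational series \citep{BR}, combined with
the relations $\phi P=\phi$ and $Pe=e$. Here words are regarded as formal
strings in the letters $M$ and $P$. Call a pair $(\cU,\cV)$ of sets of $m$
words \emph{admissible} if $\cU$ is closed under taking prefixes and has no
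word beginning with $P$, and $\cV$ is closed under taking suffixes and has no
word ending with $P$. Both sets contain the empty word, and their words have
length at most $m-1$. Let
\[
\cW=\{uv,\ uMv,\ uPv:\ u\in\cU,\ v\in\cV\},
\]
and consider the monomial moments
\begin{equation}\label{eq:lowlist}
\begin{aligned}
&\langle w\rangle, && w\in\cW\text{ beginning and ending with }M,\\
&\langle uP_k\rangle, && u\in\cU,\quad 1\leq k\leq K-1 .
\end{aligned}
\end{equation}
Define the $m\times m$ matrices $H=(\langle uv\rangle)$,
$H_M=(\langle uMv\rangle)$ and $H_P=(\langle uPv\rangle)$, with rows indexed by
$\cU$ and columns by $\cV$, and the columns $h_k=(\langle uP_k\rangle)$.

\begin{theorem}\label{thm:low}
For an admissible pair, the list \eqref{eq:lowlist} has exactly $N$ members and
determines $H$, $H_M$ and $H_P$. Its members have degree at most $2m-1$ in the
inter-event times and involve at most $2m-2$ consecutive events. The list
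characterizes every $\cB\in\cR$ with $\det H\neq0$. Moreover, every
$\cB\in\cR$ satisfies $\det H\neq0$ for some admissible pair.
\end{theorem}

\begin{proof}
Of the $2m$ words $uM$ and $uP$ with $u\in\cU$, exactly $m-1$ belong to $\cU$.
Let $\partial\cU$ be the set of the other $m+1$. If $w\in\cW\setminus\cU$, then
its shortest prefix outside $\cU$ is a word $u'\in\partial\cU$, and $w=u'v'$
with $v'\in\cV$, because $\cV$ is closed under suffixes. Conversely, the words
$u'v'$ lie in $\cW\setminus\cU$, and they are distinct because each determines
its prefix $u'$. Hence $|\cW|=m+(m+1)m=m^2+2m$.

The words of $\cW$ beginning with $P$ are the $m$ words $Pv$, and those ending
with $P$ are the $m$ words $uP$. Only $P$ is of both kinds. Removing these
$2m-1$ words and the empty word leaves $m^2$ words, so the list has
$m^2+m(K-1)=N$ members. Since $\langle Pv\rangle=\langle v\rangle$,
$\langle uP\rangle=\langle u\rangle$ and $\langle I\rangle=1$, induction on the
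length shows that the list determines $\langle w\rangle$ for all $w\in\cW$.

A word in the first line of \eqref{eq:lowlist} has length at most $2m-1$ and
contains at most $2m-3$ letters $P$. A word of $\cU$ contains at most $m-2$
letters $P$. The bounds on the degree and on the number of events now follow
from \eqref{eq:words}.

Let $O$ have rows $\phi u$, $u\in\cU$, and let $C$ have columns $ve$,
$v\in\cV$. Then $H=OC$, $H_M=OMC$, $H_P=OMDC$ and $h_k=OMD_ke$. If
$\det H\neq0$, then $O$ and $C$ are invertible, and
\begin{equation}\label{eq:recon}
C\,(H_M^{-1}H_P)=DC,\qquad D_0=-CH_M^{-1}HC^{-1},\qquad D_ke=CH_M^{-1}h_k .
\end{equation}
These identities hold for every process with the given moments. The first shows
that the event rates are the eigenvalues of $H_M^{-1}H_P$, which are distinct
when $\cB\in\cR$. It also shows that the rows of $C$ are the corresponding left
eigenvectors. Their scale is fixed, because the column of $C$ indexed by the
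empty word is $e$. So $D$ and $C$ are determined up to the order of the states.
The other two identities give $D_0,D_1,\dots,D_{K-1}$, and $D_K$ follows by
subtraction.

Finally, let $\cB\in\cR$, and start with $\cU$ consisting of the empty word. As
long as the rows $\phi u$, $u\in\cU$, span a proper subspace,
Lemma~\ref{lem:span} shows that this subspace is not invariant under both $M$
and $P$. We can then add to $\cU$ a word $uM$ or $uP$ that enlarges the span.
The word $P$ is never added, because $\phi P=\phi$. After $m-1$ steps, $O$ is
invertible. The set $\cV$ is built in the same way, using $Pe=e$. The resulting
pair is admissible, and $\det H\neq0$.
\end{proof}

\begin{remark}
For $\cU=\cV=\{I,M,\dots,M^{m-1}\}$, the first line of \eqref{eq:lowlist}
consists, up to factorials, of the moments of \citet{Telek}, and $\det H\neq0$
is their non-redundancy condition. For $m=2$ this is the only admissible pair,
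and \eqref{eq:lowlist} reduces to \eqref{eq:yera}. Thus Theorem~\ref{thm:low}
contains the two-state characterization of \citet{YeraA}.
\end{remark}

\subsection{The number of consecutive events}

The bound $2m-2$ in Theorem~\ref{thm:low} is sharp, even if the whole joint
distribution is available.

\begin{theorem}\label{thm:window}
For all $m\geq2$ and $K\geq1$, there are two processes in $\cR$, with positive
parameters and no event rate in common, for which
$(T_1,B_1,\dots,T_{2m-3},B_{2m-3})$ has the same law.
\end{theorem}

\begin{proof}
Take distinct $\lambda_1,\dots,\lambda_m\in(0,1)$ and a positive probability
vector $\pi$. Put $D=\diag(\lambda_i)$ and $\nu_j=\pi D^je$, and define
\[
R=\frac{(I-D)\,e\pi\,(I-D)}{1-\nu_1},\qquad D_0=R-I,\qquad
D_k=\frac{D}{K}\quad(k\geq1).
\]
The matrix $Q=R-(I-D)$ has positive off-diagonal entries and satisfies $Qe=0$
and $\pi Q=0$. We have therefore defined a process in $\cR$ with stationary
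vector $\pi$. Moreover, $R^2=\rho R$ with
$\rho=(1-2\nu_1+\nu_2)/(1-\nu_1)>0$, so that
\[
\exp(D_0t)=\exp(-t)\Big(I+\frac{\exp(\rho t)-1}{\rho}\,R\Big).
\]
Substitute this into the density \eqref{eq:density}, which here equals
\[
K^{-n}\nu_1^{-1}\,\pi D\exp(D_0t_1)D\cdots\exp(D_0t_n)De,
\]
and expand. The term without $R$ contributes $\nu_{n+1}$. Every other term
splits, at the occurrences of $e\pi$, into scalar factors $\pi D^j(I-D)e$ with
$j\leq n$ and $\pi D^j(I-D)^2e$ with $j\leq n-1$. Hence the density depends on
$(\pi,D)$ only through $\nu_1,\dots,\nu_{n+1}$.

Now give the point $(i+1)/(2m+1)$ the weight $4^{1-m}\binom{2m-1}{i}$, for
$i=0,\dots,2m-1$. The even indices define a probability measure with $m$ atoms,
and so do the odd ones. A finite difference of order $2m-1$ annihilates the
polynomials of lower degree, so the two measures have the same moments
$\nu_1,\dots,\nu_{2m-2}$. Using their atoms as the $\lambda_i$ and their
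weights as $\pi$, and taking $n=2m-3$, we obtain the two processes.
\end{proof}

\section{Conclusions}\label{sec:concl}

The characterization of the $\bmmpp_2(K)$ by as many moments as parameters
extends to any number of states, under the same hypothesis of distinct event
rates and with no exceptional set. The extension cannot rest on two consecutive
events, since $2m-2$ of them are necessary. A single list also exists when
event rates are allowed to tie, but for even $K$ it must be longer than the
number of parameters.

Several questions remain. The list of Theorem~\ref{thm:main} is fixed but
consists of polynomials of high degree, whereas that of Theorem~\ref{thm:low}
consists of monomials of low degree but has to be selected. We do not know
whether, for $m\geq3$, one list of $N$ monomials characterizes all of $\cR$.
The exact value of $N^*(m,K)$ is open in general; in particular, we do not know
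whether it can equal $N$ for odd $K\geq3$. On the applied side, the sampling
behaviour of \eqref{eq:recon} with empirical moments, and the best choice of
the admissible pair, have not been studied here.

\end{document}
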